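\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\W}{\mathbb W}
\newcommand{\sP}{\mathscr P}
\newcommand{\sA}{\mathscr A}
\newcommand{\sF}{\mathscr F}
\newcommand{\dd}{\mathrm d}
\newcommand{\e}{\mathrm e}

\title{\bf A Short Proof of the Talagrand Inequality on Free Path Space,
with Application to Stochastic Reaction Diffusion Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Zhang showed that the Talagrand inequality passes from the initial
distribution of a continuous Markov process to its law on the free path space,
provided the laws with fixed starting point satisfy this inequality uniformly
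and are Wasserstein--Lipschitz in the starting point. We prove their theorem in
a few lines, and with a smaller constant, by using the dual form of the
inequality in place of the split argument. We also reprove their application to
stochastic reaction diffusion equations on $[0,1]$ with Lipschitz coefficients
and bounded noise coefficient, without assuming the case of deterministic
initial values.
\end{abstract}

\section{Introduction}

For a Polish space $(E,\rho)$, write $\sP(E)$ for the set of its Borel
probability measures, and $\mu(f):=\int f\,\dd\mu$. The quadratic Wasserstein
distance and the relative entropy of $\nu,\mu\in\sP(E)$ are
\[
\W_2(\nu,\mu):=\inf_\pi \pi(\rho^2)^{1/2},\qquad
H(\nu|\mu):=\nu\Big(\log\frac{\dd\nu}{\dd\mu}\Big),
\]
where $\pi$ runs over the couplings of $\nu$ and $\mu$, and $H(\nu|\mu):=\infty$
unless $\nu\ll\mu$. We say that $\mu$ satisfies the transportation cost
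inequality (TCI) with constant $c$ if
\[
\W_2(\nu,\mu)^2\le cH(\nu|\mu),\qquad \nu\in\sP(E).
\]

Talagrand \cite{T} proved this for the standard Gaussian measure, with the
optimal constant $c=2$. Djellout, Guillin and Wu \cite{DGW} used the Girsanov
theorem to obtain the TCI for laws of diffusions. For reaction diffusion
equations with space-time white noise and a fixed initial value, the TCI in the
uniform distance is due to Khoshnevisan and Sarantsev \cite{KS} for additive
noise, and to Shang and Zhang \cite{SZ} for multiplicative noise. See \cite{LSZ}
for equations on the whole line and \cite{SZ2} for invariant measures.

Wang and Zhang \cite{WZ} treated random initial values through a general theorem
on Markov processes. Their proof follows the split argument of \cite{BWY}, which
also appears in Fang, Wang and Wu \cite[Section 4]{FWW}. One conditions a
measure on path space on its starting point, introduces the Markov law with the
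same initial distribution, estimates two distances between mixtures, and
compares the conditional and marginal entropies with the total entropy. The
application in \cite{WZ} takes two further results from \cite{SZ}: the TCI for
fixed initial values, and a second moment inequality for stochastic
convolutions.

The purpose of this note is to give simpler proofs of both theorems of
\cite{WZ}. The TCI for $\mu$ is equivalent to $\log\mu(\e^g)\le\mu(f)$ for all
Kantorovich pairs $(g,f)$. We observe that a Kantorovich pair $(G,F)$ on the
path space yields the Kantorovich pair
\[
g(x)=\log P^x(\e^G),\qquad f(y)=P^y(F)
\]
on the state space, where $P^x$ is the law of the process started at $x$. The
inequality for $\mu$ and $(g,f)$ is then exactly the required inequality for the
path law and $(G,F)$, so all four steps of the split argument are avoided. For
the reaction diffusion equation we check the same observation directly. Only
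densities bounded above and below occur, so the Girsanov theorem needs no
localization, and one stability estimate replaces both results of \cite{SZ}.

The tools are classical. The dual form is due to Bobkov and G\"otze \cite{BG},
see also \cite{BGL}. Integrating such an inequality one variable at a time is
Maurey's method for product measures \cite{M}, and Laplace transforms of
Lipschitz functions under mixtures are treated in a similar spirit in \cite{CM}.
The additive form of our constant was obtained in \cite[Theorem 4.1]{FWW} for
diffusions on manifolds, by optimizing the split argument. The stochastic tools
are credited where they are used.

Section 2 contains the general theorem, and Section 3 deals with stochastic
reaction diffusion equations.

\section{The general result}

Fix $T>0$, and equip $E_T:=C([0,T];E)$ with the distance
$\rho_T(\xi,\eta):=\sup_{t\le T}\rho(\xi_t,\eta_t)$. Let $\W_{2,T}$ be the
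corresponding Wasserstein distance. Given a continuous Markov process on $E$,
let $P^x\in\sP(E_T)$ be its law when started at $x$. Then $x\mapsto P^x$ is a
probability kernel, and the law of the process with initial distribution
$\mu$ is
\begin{equation}\label{mix}
P^\mu=\int_E P^x\,\mu(\dd x).
\end{equation}
The following is \cite[Theorem 2.1]{WZ}, where the constant is
$(\sqrt{c_1}+\sqrt{c_0c_2})^2$.

\begin{thm}\label{T1}
Let $c_0,c_1,c_2\in(0,\infty)$, and suppose that
\begin{align}
\W_{2,T}(Q,P^x)^2&\le c_1H(Q|P^x), && x\in E,\ Q\in\sP(E_T),\label{A1}\\
\W_{2,T}(P^x,P^y)^2&\le c_2\rho(x,y)^2, && x,y\in E.\label{A2}
\end{align}
Then for any $\mu\in\sP(E)$, the inequality
\begin{equation}\label{A0}
\W_2(\nu,\mu)^2\le c_0H(\nu|\mu),\qquad \nu\in\sP(E)
\end{equation}
implies
\begin{equation}\label{goal}
\W_{2,T}(Q,P^\mu)^2\le CH(Q|P^\mu),\qquad Q\in\sP(E_T)
\end{equation}
with $C=c_1+c_0c_2$. Conversely, even without \eqref{A1} and \eqref{A2},
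inequality \eqref{goal} with a constant $C>0$ implies \eqref{A0} with $c_0=C$.
\end{thm}

We first recall the dual form. For $c>0$, let $\sA_c(E)$ be the set of pairs
$(g,f)$ of bounded measurable functions on $E$ such that
\[
g(x)\le f(y)+\frac{\rho(x,y)^2}{c},\qquad x,y\in E.
\]
The Kantorovich formula \cite[Theorem 5.10(i)]{V} and the Gibbs formula state
that, for $\nu,\mu\in\sP(E)$ and bounded measurable $g$,
\begin{align}
\frac1c\W_2(\nu,\mu)^2&=\sup_{(g,f)\in\sA_c(E)}\{\nu(g)-\mu(f)\},\label{Kan}\\
\log\mu(\e^g)&=\sup_{\nu\in\sP(E)}\{\nu(g)-H(\nu|\mu)\}.\label{Gibbs}
\end{align}
(The second holds because $\log\mu(\e^g)-\nu(g)+H(\nu|\mu)$ is the entropy of
$\nu$ relative to $\e^g\mu/\mu(\e^g)$.) By \eqref{Kan}, the TCI says that
$\nu(g)-H(\nu|\mu)\le\mu(f)$ for all $\nu$ and all $(g,f)\in\sA_c(E)$. So by
\eqref{Gibbs}, $\mu$ satisfies the TCI with constant $c$ if and only if
\begin{equation}\label{dual}
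\log\mu(\e^g)\le\mu(f),\qquad (g,f)\in\sA_c(E).
\end{equation}
All of this applies equally to the Polish space $(E_T,\rho_T)$.

\begin{proof}[Proof of Theorem \ref{T1}]
(1) Let $C=c_1+c_0c_2$, $(G,F)\in\sA_C(E_T)$ and $x,y\in E$. For any
$Q\in\sP(E_T)$, we use \eqref{Kan}, then the triangle inequality with \eqref{A1}
and \eqref{A2}, and then the Cauchy--Schwarz inequality:
\begin{align*}
Q(G)-P^y(F)\le\frac{\W_{2,T}(Q,P^y)^2}{C}
&\le\frac{\big(\sqrt{c_1H(Q|P^x)}+\sqrt{c_2}\,\rho(x,y)\big)^2}{c_1+c_0c_2}\\
&\le H(Q|P^x)+\frac{\rho(x,y)^2}{c_0}.
\end{align*}
By \eqref{Gibbs}, this means that the bounded measurable functions
$g(x):=\log P^x(\e^G)$ and $f(y):=P^y(F)$ form a pair in $\sA_{c_0}(E)$. Hence
\eqref{mix} and the dual form of \eqref{A0} give
\begin{equation}\label{end}
\log P^\mu(\e^G)=\log\mu(\e^g)\le\mu(f)=P^\mu(F),
\end{equation}
which is the dual form of \eqref{goal}.

(2) If $(g,f)\in\sA_C(E)$, then $G(\xi):=g(\xi_0)$ and $F(\eta):=f(\eta_0)$ form
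a pair in $\sA_C(E_T)$. So \eqref{goal} yields
$\log\mu(\e^g)=\log P^\mu(\e^G)\le P^\mu(F)=\mu(f)$, which is the dual form of
\eqref{A0} with $c_0=C$.
\end{proof}

The constant $c_1+c_0c_2$ is optimal for Brownian motion on $\R$ with
$\mu=N(0,c_0/2)$. Here $c_2=1$, and one can take $c_1=2T$ by the TCI in the
Cameron--Martin distance \cite[Section 5.1]{DGW}. As in step (2), \eqref{goal}
passes to the law $N(0,T+c_0/2)$ of $\xi_T$, whose optimal constant is $2T+c_0$.

\section{TCI for stochastic reaction diffusion equations}

Let $E:=\{\phi\in C([0,1]):\phi(0)=\phi(1)=0\}$ with the uniform norm
$\|\cdot\|$, and $\rho(\phi,\psi):=\|\phi-\psi\|$. We study the equation
\begin{equation}\label{spde}
\dd u_t(x)=\tfrac12u_t''(x)\,\dd t+b(u_t(x))\,\dd t+\sigma(u_t(x))\,W(\dd t,\dd x),
\qquad u_t\in E,
\end{equation}
where $W$ is a space-time white noise independent of $u_0$, under the following
assumption.
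\begin{itemize}
\item[{\bf (H)}] For some $K>0$, the functions $b,\sigma:\R\to\R$ are
$K$-Lipschitz and $|\sigma|\le K$.
\end{itemize}
Let $P_t$ and $p_t(x,y)$ be the semigroup and kernel of $\frac12\Delta$ on
$[0,1]$ with Dirichlet boundary condition. A solution is a continuous adapted
$E$-valued process with
\begin{equation}\label{mild}
u_t(x)=P_tu_0(x)+\int_0^tP_{t-s}\{b(u_s)\}(x)\,\dd s
+\int_0^t\!\!\int_0^1p_{t-s}(x,y)\sigma(u_s(y))\,W(\dd s,\dd y).
\end{equation}
We use the standard well-posedness theory \cite[Chapter 3]{W}. On any filtered
probability space carrying a space-time white noise, there is a unique solution
starting from $\phi\in E$. Its law $P^\phi$ on $E_T$ does not depend on the
space, and the solution with initial distribution $\mu$ has the law $P^\mu$ in
\eqref{mix}.

The next result is \cite[Theorem 3.1]{WZ}.\footnote{In the arXiv statement of
that theorem the squares on the Wasserstein distances are missing. The proof
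there concerns the squared inequalities, as stated here.}

\begin{thm}\label{T2}
Assume {\bf (H)} and let $\mu\in\sP(E)$. Then $P^\mu$ satisfies \eqref{goal} for
some $C>0$ if and only if $\mu$ satisfies \eqref{A0} for some $c_0>0$. Given
$c_0$, one can take $C=L\max\{2,c_0\}$, where $L$ depends only on $T$ and $K$.
\end{thm}

We need two lemmas, valid on any filtered probability space carrying a
space-time white noise $W$. Below, $\kappa\ge1$ denotes constants depending only
on $T$ and $K$, which may change from line to line. Since
$0\le p_t\le t^{-1/2}$ and $\int_0^1p_t(x,y)\,\dd y\le1$, we have
\begin{equation}\label{heat}
\int_0^1p_t(x,y)^2\,\dd y\le t^{-1/2},\qquad
\|P_t\phi\|\le\big\|P_t(|\phi|^8)\big\|^{1/8}\le t^{-1/16}\|\phi\|_{L^8}.
\end{equation}
The first lemma is the usual high moment bound given by the factorization method
of \cite{DKZ}; compare \cite[Proposition 3.1]{SZ}.

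\begin{lem}\label{L1}
Let $\gamma$ be a bounded continuous adapted random field, and let $Z$ be the
continuous version of
$Z_t(x)=\int_0^t\int_0^1p_{t-s}(x,y)\gamma_s(y)\,W(\dd s,\dd y)$. Then for any
stopping time $\tau\le T$,
\[
\E\sup_{t\le\tau}\|Z_t\|^8\le\kappa\,\E\int_0^\tau\|\gamma_s\|^8\,\dd s.
\]
\end{lem}

\begin{proof}
Let $Y_s(x):=\int_0^s\int_0^1(s-r)^{-1/5}p_{s-r}(x,y)\gamma_r(y)\,W(\dd r,\dd y)$.
The stochastic Fubini theorem \cite[Theorem 2.6]{W} and the identity
$\int_r^t(t-s)^{-4/5}(s-r)^{-1/5}\dd s=\pi/\sin(\pi/5)$ give
\[
Z_t(x)=\frac{\sin(\pi/5)}{\pi}\int_0^t(t-s)^{-4/5}P_{t-s}Y_s(x)\,\dd s.
\]
As $\frac87(\frac45+\frac1{16})<1$, \eqref{heat} and H\"older's inequality imply
$|Z_t(x)|^8\le\kappa\int_0^t\|Y_s\|_{L^8}^8\,\dd s$. By continuity of $Z$, this
holds a.s.\ for all $(t,x)\in[0,T]\times[0,1]$ at once. On $\{s\le\tau\}$,
replacing $\gamma_r$ by $\gamma_r1_{\{r\le\tau\}}$ does not change $Y_s(x)$. So
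by the Burkholder--Davis--Gundy inequality and \eqref{heat},
\begin{align*}
\E\sup_{t\le\tau}\|Z_t\|^8
&\le\kappa\int_0^T\!\!\int_0^1\E\big[1_{\{s\le\tau\}}|Y_s(x)|^8\big]\,\dd x\,\dd s\\
&\le\kappa\,\E\int_0^T\Big(\int_0^s(s-r)^{-9/10}\|\gamma_r\|^21_{\{r\le\tau\}}\,\dd r\Big)^4\dd s.
\end{align*}
Since $r^{-9/10}$ is integrable on $[0,T]$, convolution with it is bounded on
$L^4([0,T])$, and the lemma follows.
\end{proof}

The second lemma handles a change of initial value and a shift of the noise
together. To pass from eighth to second moments we use Lenglart's stopping
argument \cite{Len}. In \cite{SZ} a truncation of this kind is applied to the
stochastic convolution, and is followed by an interpolation inequality, an
absorption step and a priori moment bounds. These are not needed if one applies
Gronwall's lemma to the stopped solutions first and lowers the moment last.

\begin{lem}\label{L2}
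Assume {\bf (H)}. Let $\phi,\psi\in E$, and let $h$ be a predictable random field
such that
\[
A_t:=\|\phi-\psi\|^2+\int_0^t\|h_s\|_{L^2}^2\,\dd s,\qquad t\le T,
\]
is a.s.\ finite. Let $v$ solve \eqref{mild} with $v_0=\psi$, and let $u$ solve
\eqref{mild} with $u_0=\phi$ and with $W(\dd s,\dd y)+h_s(y)\,\dd s\,\dd y$ in
place of $W(\dd s,\dd y)$. Then
\[
\E\,\rho_T(u,v)^2\le L\,\E A_T
\]
for a constant $L>0$ depending only on $T$ and $K$.
\end{lem}

\begin{proof}
Let $Z$ be as in Lemma \ref{L1} with $\gamma:=\sigma(u)-\sigma(v)$, and note that
$\|\gamma_s\|\le K\|u_s-v_s\|$. Subtract the two equations, and bound the term
containing $h$ by the Cauchy--Schwarz inequality, $|\sigma|\le K$ and
\eqref{heat}. This gives
\begin{equation}\label{diff}
\|u_t-v_t\|\le\kappa\sqrt{A_t}+K\int_0^t\|u_s-v_s\|\,\dd s+\|Z_t\|,\qquad t\le T.
\end{equation}
The process $N_t:=A_t\vee\sup_{s\le t}\|u_s-v_s\|^2$ is continuous, adapted and
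increasing, with $N_0=A_0$. For $\lambda>A_0$, let
$\tau:=T\wedge\inf\{t:N_t\ge\lambda\}$, so that $A_\tau\le N_\tau\le\lambda$.
By \eqref{diff} and Lemma \ref{L1} applied to $t\wedge\tau$,
\[
\E N_{t\wedge\tau}^4\le\kappa\,\E A_\tau^4+\kappa\int_0^t\E N_{s\wedge\tau}^4\,\dd s,
\qquad t\le T.
\]
All terms are bounded, so Gronwall's lemma applies. Since $N_\tau=\lambda$ on
$\{N_T\ge\lambda\}$, we obtain
\[
\PP(N_T\ge\lambda)\le\lambda^{-4}\E N_\tau^4\le\kappa\lambda^{-4}\E A_\tau^4
\le\kappa\,\E\Big[\Big(1\wedge\frac{A_T}{\lambda}\Big)^4\Big].
\]
For $0<\lambda\le A_0$ the last expression equals $\kappa\ge1$, so it bounds
$\PP(N_T\ge\lambda)$ for all $\lambda>0$. Integrating over $\lambda$ gives
$\E N_T\le\frac43\kappa\,\E A_T$.
\end{proof}

We now use the Girsanov coupling of \cite{DGW} in dual form. Identity \eqref{BD}
below is the equality case of the Bou\'e--Dupuis variational formula \cite{BD};
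see \cite{Leh} for the use of such formulas in functional inequalities.

\begin{proof}[Proof of Theorem \ref{T2}]
The necessity of \eqref{A0} is the last assertion of Theorem \ref{T1}. Now assume
\eqref{A0}, and let $C:=L\max\{2,c_0\}$ and $(G,F)\in\sA_C(E_T)$. As in
\eqref{end}, it is enough to show that
\begin{equation}\label{pair}
\log P^\phi(\e^G)\le P^\psi(F)+\frac{\|\phi-\psi\|^2}{c_0},\qquad \phi,\psi\in E.
\end{equation}

Let $u$ solve \eqref{mild} with $u_0=\phi$, and let $(\sF_t)$ be the augmented
natural filtration of $W$. We apply the martingale representation and Girsanov
theorems (see \cite[Sections 3.1 and 4]{KS} for the white noise setting). The
martingale $M_t:=\E[\e^{G(u)}|\sF_t]$ lies between two positive constants, so
\[
M_t=M_0+\int_0^t\!\!\int_0^1M_sh_s(y)\,W(\dd s,\dd y)
\]
for a predictable $h$ such that $I:=\int_0^T\|h_s\|_{L^2}^2\,\dd s$ is integrable.
Under $\QQ:=(M_T/M_0)\PP$,
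\[
\widetilde W(\dd s,\dd y):=W(\dd s,\dd y)-h_s(y)\,\dd s\,\dd y
\]
is an $(\sF_t)$-space-time white noise on $[0,T]$, and $\E_\QQ I<\infty$ because
the density is bounded. By It\^o's formula,
\[
G(u)=\log M_T=\log M_0+\int_0^T\!\!\int_0^1h_s(y)\,\widetilde W(\dd s,\dd y)+\frac I2.
\]
As $M_0=P^\phi(\e^G)$, taking expectations gives
\begin{equation}\label{BD}
\log P^\phi(\e^G)=\E_\QQ G(u)-\tfrac12\E_\QQ I.
\end{equation}
Under $\QQ$, let $v$ be the solution driven by $\widetilde W$ with $v_0=\psi$.
Its law is $P^\psi$, and Lemma \ref{L2} applies to $u,v$ and $\widetilde W$. Since
$G(u)\le F(v)+\rho_T(u,v)^2/C$, we deduce from \eqref{BD} that
\[
\log P^\phi(\e^G)\le P^\psi(F)+\frac LC\big(\|\phi-\psi\|^2+\E_\QQ I\big)-\frac12\E_\QQ I.
\]
This proves \eqref{pair}, because $L/C=\min\{1/2,1/c_0\}$.
\end{proof}

We close with two examples, both with $C=2L$. A Dirac measure satisfies
\eqref{A0} for every $c_0>0$, so Theorem \ref{T2} contains
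\cite[Theorem 4.2]{SZ}. The Brownian bridge measure satisfies the TCI with
constant $2$ in the Cameron--Martin distance \cite{FU}, and hence in the smaller
distance $\rho$. Further examples are given in \cite[Section 3]{WZ}.

\end{document}
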